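\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FTR}{\textsc{FollowTheRecord}}
\newcommand{\ETC}{\textsc{RecordETC}}

\begin{document}

\title{Max $K$-armed bandit without tail assumptions:\\ On the optimality of following the record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine what can be guaranteed in the \textit{max $K$-armed bandit problem} at a finite horizon when nothing is assumed about the tails. One parameter-free strategy, which alternates between round robin and the arm holding the record, is minimax optimal for every distribution of the best arm, up to a factor $2$ in the horizon. If the horizon is known, an explore-then-commit version lowers the factor to $1.618\ldots$ as $K\to\infty$. Both constants are best possible for large $K$. Up to an absolute factor, the first strategy is also minimax optimal in every model that is closed under relabelling and left-censoring. It follows that the minimax extreme regret, measured in time, is of order $K^{\alpha/(\alpha+1)}$, $K/\log K$ or $K$, according to whether the best arm has a Fr\'echet (index $\alpha>1$), Gumbel or Weibull tail.
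\end{abstract}

\section{Introduction}

In the max $K$-armed bandit problem of \citet{cs05}, a strategy $\pi$ pulls one of $K\ge2$ arms at each round and observes an independent reward drawn from the law of that arm. Its gain after $n$ rounds is the largest reward $G_n^\pi$ that it has seen. An \emph{instance} $\nu=(\nu_1,\dots,\nu_K)$ consists here of arbitrary laws on $[0,\infty)$ with finite means. Strategies may be randomized and may depend on $K$. They are called \emph{anytime} if they do not depend on the horizon.

Existing guarantees need assumptions on the tails of all the arms. \citet{cv14} and \citet{achab17} treat second order Pareto laws. \citet{bhatt21} and \citet{baudry22} obtain vanishing regret when one tail dominates the others, beyond a horizon that depends on the instance. \citet{ds15} and \citet{balef25} control the behavior of each arm near its endpoint. Without such assumptions, the only guarantee that we know of is that of round robin, which matches in $Kn$ rounds what the best arm yields in $n$ pulls. \citet{nlb16} call this ratio of horizons the \emph{extreme regret}, and construct instances on which the value $K$ cannot be improved. Their theorem does not say which best arms are this hard to find, nor how to play when the best arm is not one of them.

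To state these questions, let $\mathcal M_K(F)$ be the set of instances in which some arm has distribution function $F$. The other arms are unrestricted. Define the \emph{guarantee} of $\pi$ and the \emph{minimax value} by
\[
V_n^\pi(F,K)=\inf_{\nu\in\mathcal M_K(F)}\E_\nu[G_n^\pi],
\qquad V_n(F,K)=\sup_\pi V_n^\pi(F,K).
\]
The supremum includes strategies designed for $F$ and $n$. With $\mu_n$ the expected maximum of $n$ draws from $F$, the \emph{minimax extreme regret} is
\[
\rho_n(F,K)=\frac1n\min\{N:\ V_N(F,K)\ge\mu_n\}\ \le K .
\]

We obtain three results. The first gives the price of not knowing $F$. The anytime strategy \FTR{} (FTR) satisfies
\[
V_{2n+1}^{\rm FTR}(F,K)\ge V_n(F,K)\qquad\text{for all $F$, $K$ and $n$.}
\]
When the horizon is known, an explore-then-commit strategy achieves the same with $(\kappa^*+3/\sqrt K)n+7K$ rounds, where $\kappa^*\approx1.6183$ is defined in \eqref{eq:kappa}. For large $K$, no anytime strategy improves on $2$, and no strategy at all improves on $\kappa^*$. \citet{achab17} ask for lower bounds that apply beyond their own algorithms, and whether other ways of stopping the exploration would help. In the minimax setting, our result shows that neither stopping rules nor fully sequential allocation can lower the limiting constant. In classical bandits, by contrast, exploring and then committing is strictly suboptimal \citep{gkl16}.

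The second result covers knowledge about all the arms. Up to an absolute factor in the horizon, \FTR{} is minimax optimal in every model closed under relabelling and left-censoring, for every increasing function of the gain. \citet{achab17} introduced left-censoring as a way to build algorithms. We show that it also produces the least favorable instances, up to this factor.

The third result computes the order of $\rho_n(F,K)$ for every $F$ in a max-domain of attraction with index below $1$. In particular, one arm with a Pareto-like tail of index $\alpha$ can be matched with extreme regret of order $K^{\alpha/(\alpha+1)}$, whatever the other arms are, and this exponent is sharp.

Several ideas used below come from elsewhere. Favoring the arm with the best reward so far goes back to \citet{cs05}. Trading prior knowledge for extra resources follows \citet{bk96}, and a sample maximum serves as a threshold in \citet{rww20}. Ramsey's theorem is used to reduce to comparisons by \citet{msm85} and \citet{cdfs19}. In improving bandits, where rewards follow deterministic concave curves, \citet{br25} prove a lower bound by flattening all arms but one, as we do in Theorem~\ref{th:cens}. Exponents analogous to our Fr\'echet exponent arise in that model \citep{bgrs25}; see \citet{li26} for prior-free strategies there.

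Section~\ref{sec:cens} bounds the minimax value, and Section~\ref{sec:alg} shows that the two algorithms reach this bound. Section~\ref{sec:low} proves that their constants are optimal. General models are treated in Section~\ref{sec:red} and domains of attraction in Section~\ref{sec:evt}. The proofs of the lemmas are in the Appendix.

\section{Censored arms: a bound on the minimax value}\label{sec:cens}

Fix $F$ and a level $u\ge0$, and write $p=\bar F(u)=1-F(u)$. Let $X_1,X_2,\dots$ be i.i.d.\ with law $F$, and let $J$ be independent of them and uniform on $\{1,\dots,K\}$. Set
\[
\tau=\min\{i:X_i>u\},\qquad D=J+K(\tau-1).
\]
Thus $D$ is the round at which round robin first sees an arm of law $F$, placed in position $J$, exceed $u$. Its law depends only on $p$ and $K$:
\begin{equation}\label{eq:D}
\PP(D=t)=\frac pK(1-p)^{\lceil t/K\rceil-1},\qquad t\ge1 .
\end{equation}
Let $H_n(u)=u$ if $D>n$, and $H_n(u)=\max(X_\tau,\dots,X_{\tau+n-D})$ otherwise. Define
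\[
W_n(u)=\E[H_n(u)],\qquad W_n=\inf_{u\ge0}W_n(u).
\]
If $p=0$, then $W_n(u)=u$. If $p>0$, put
\[
g_u(j)=\int_0^\infty\big(1-\PP(X_1\le x\mid X_1>u)\,F(x)^j\big)\,dx,\qquad j\ge0,
\]
with $0^0=1$. For integer $j$, this is the expected maximum of one exceedance of $u$ and $j$ further draws, so $g_u(j)\ge\max(u,\mu_j)$. The function $g_u$ is concave and nondecreasing on $[0,\infty)$, and
\begin{equation}\label{eq:W}
W_n(u)=u\,\PP(D>n)+\E\big[g_u(n-D)\ind\{D\le n\}\big].
\end{equation}

\begin{theorem}\label{th:cens}{\sc (Censoring bound)}
For all $F$, $K$ and $n$, we have $V_n(F,K)\le W_n$.
\end{theorem}

\begin{proof}
Fix $u$ and a strategy $\pi$. Let $F_u$ be the law $F$ conditioned on $[0,u]$, or the point mass at $0$ if $p=1$. Give the law $F$ to a uniformly random arm and the law $F_u$ to the others. It suffices to show that $\E[G_n^\pi]\le W_n(u)$. This is clear if $p=0$, so assume $p>0$.

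Each pull of the special arm can be generated by tossing a coin: with probability $p$ the reward is an exceedance of $u$, and otherwise it is drawn from $F_u$. Until the round $D^\pi$ of the first exceedance, the run therefore agrees with a run on $K$ arms of law $F_u$. Let $T_{k,t}$ count the pulls of arm $k$ in the first $t$ rounds of the latter run. For $t\le n$,
\[
\PP(D^\pi>t)=\E\Big[\frac1K\sum_{k=1}^K(1-p)^{T_{k,t}}\Big]\ge\PP(D>t).
\]
Indeed, by convexity, the sum is smallest when the counts differ by at most one.

If $D^\pi>n$, then $G_n^\pi\le u$. If $D^\pi=t\le n$, then $G_n^\pi$ is at most the maximum of the exceedance and the next $n-t$ draws of the special arm. This maximum has conditional mean $g_u(n-t)$. The resulting bound on $\E[G_n^\pi\mid D^\pi]$ is nonincreasing in $D^\pi$, so \eqref{eq:W} gives the claim.\qed
\end{proof}

In these instances $F$ stochastically dominates the other arms, so it is the best arm at every horizon. The bound holds even for strategies that know the instance up to the labels of the arms.

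\section{The \FTR{} and \ETC{} algorithms}\label{sec:alg}

Both algorithms make exploration pulls and exploitation pulls. In the analysis, each arm has two independent i.i.d.\ sequences of rewards, one for each kind of pull. This does not change the law of the run.

\subsection{\FTR: an anytime strategy}

\begin{algorithm}[H]
\caption{\FTR}
\begin{algorithmic}[1]
\STATE Draw a uniformly random order $\sigma(1),\dots,\sigma(K)$ of the arms.
\FOR{$t=1,2,\dots$}
\STATE Round $2t-1$ (the $t$-th \emph{exploration}): pull $\sigma(1+((t-1)\bmod K))$.
\STATE Round $2t$: pull the \emph{record holder}, that is, the arm that gave the largest of the first $t$ exploration rewards (the earliest one in case of a tie).
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm only compares rewards and takes constant time per round. Apart from its place in the order, it stores one reward and one arm.

\begin{theorem}\label{th:ftr}
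For all $F$, $K$ and $n$,
\[
V_n(F,K)\le W_n\le V^{\rm FTR}_{2n+1}(F,K).
\]
\end{theorem}

\begin{proof}
Take $\nu\in\mathcal M_K(F)$. Fix an arm of law $F$, call it the good arm, and let $J$ be its position in $\sigma$. Delete the pulls of the good arm from the sequence of explorations. Let $U$ be the largest of the first $n'=n-\lfloor n/K\rfloor$ rewards that remain. It depends only on the relative order and the exploration rewards of the other arms. It is therefore independent of $J$ and of the rewards of the good arm.

The good arm takes at least $\lfloor n/K\rfloor$ of the first $n$ explorations. Hence no other arm exceeds $U$ during these explorations. It takes at most $\lfloor n/K\rfloor+1$ of the first $n+1$ explorations. Hence $G^{\rm FTR}_{2n+1}\ge U$.

Condition on $U=u$, and define $D$ from $J$ and the exploration rewards of the good arm. If $D\le n$, the good arm holds the record after each of the explorations $D,\dots,n$, and so receives at least $n-D$ exploitation pulls. Thus $G^{\rm FTR}_{2n+1}$ is at least a variable distributed as $H_n(u)$. We get $\E[G^{\rm FTR}_{2n+1}]\ge\E[W_n(U)]\ge W_n$, and Theorem~\ref{th:cens} gives the other inequality.\qed
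\end{proof}

The proof shows why a misleading arm does limited harm. To hide the good arm, it has to produce a large reward, and the learner keeps that reward.

\subsection{\ETC: using a known horizon}

The second algorithm has the form of \textsc{ExtremeETC} \citep{achab17}. Its index is the largest reward seen, and its exploration lasts a constant fraction of the horizon.

\begin{algorithm}[H]
\caption{\ETC$(\ell,m)$}
\begin{algorithmic}[1]
\STATE Pull each arm $\ell$ times.
\STATE Pull an arm that gave the largest reward $m$ more times.
\end{algorithmic}
\end{algorithm}

For $s,\lambda>0$, let
\[
f(\lambda)=e^\lambda\int_0^1(1-e^{-\lambda t})\,dt=\sum_{j\ge1}\frac{j}{j+1}\,\frac{\lambda^j}{j!},
\qquad \Phi(s,\lambda)=s+\frac{f(\lambda)}{e^{s\lambda}-1},
\]
and define
\begin{equation}\label{eq:kappa}
\kappa^*=\min_{s\ge1}\ \sup_{\lambda>0}\ \Phi(s,\lambda).
\end{equation}
The supremum is lower semicontinuous in $s$ and at least $s$, so the minimum is attained at some $s^*$. Taking $s=1$ shows that $\kappa^*\le2$. Numerically, $s^*\approx1.14$ and $\kappa^*\approx1.6183$, slightly above the golden ratio. No proof uses these decimal values.

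\begin{theorem}\label{th:etc}
For all $K$ and $n$, there are $\ell$ and $m$ with
\[
N=K\ell+m\le\Big(\kappa^*+\frac3{\sqrt K}\Big)n+7K
\]
such that $\pi=\ETC(\ell,m)$ satisfies $V_N^\pi(F,K)\ge V_n(F,K)$ for every $F$.
\end{theorem}

For $n\gg K\gg1$, the strategy explores for about $70\%$ of the time. A comparison with $W_n(U)$, as in Theorem~\ref{th:ftr}, no longer suffices. We combine it with a second bound on $W_n$.

\begin{lemma}\label{lem:high}
If $K$ divides $n$, then $W_n\le\mu_{m_0}$, where $m_0=\lceil3n/\sqrt K\rceil+1$.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:etc}]
Suppose first that $n=qK$ for an integer $q$. Take $\ell=\lceil s^*q\rceil$ and $m=\lceil(\kappa^*-s^*)n\rceil+m_0$. Condition on the largest exploration reward $u$ of the arms other than the good one, and let $p=\bar F(u)$. We show that the conditional expected gain is at least $W_n$.

If $p=0$, the gain is at least $u=W_n(u)$. If $p=1$, the good arm is selected, and the expected gain is at least $\mu_m\ge W_n$ by Lemma~\ref{lem:high}. Otherwise, define $\lambda>0$ by $(1-p)^q=e^{-\lambda}$. The good arm is selected whenever it exceeds $u$ during exploration, which has probability at least $1-e^{-s^*\lambda}$. The expected gain is thus at least
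\begin{equation}\label{eq:etcgain}
e^{-s^*\lambda}u+(1-e^{-s^*\lambda})\,g_u(m).
\end{equation}

By convexity, $\PP(D>t)\ge(1-p)^{t/K}=e^{-\lambda t/n}$, with equality at $t=n$. Therefore
\[
\E(n-D)^+=\sum_{t=0}^{n-1}\PP(D\le t)\le n\,e^{-\lambda}f(\lambda).
\]
Let $w=e^{-(s^*-1)\lambda}\in(0,1]$. By Lemma~\ref{lem:high} and \eqref{eq:W},
\begin{align*}
W_n&\le wW_n(u)+(1-w)g_u(m_0)\\
&=e^{-s^*\lambda}u+w\,\E\big[g_u(n-D)\ind\{D\le n\}\big]+(1-w)g_u(m_0).
\end{align*}
The terms in $g_u$ have total weight $w(1-e^{-\lambda})+1-w=1-e^{-s^*\lambda}$. The weighted mean of their arguments is at most
\[
\frac{wne^{-\lambda}f(\lambda)+(1-w)m_0}{1-e^{-s^*\lambda}}
\le\frac{nf(\lambda)}{e^{s^*\lambda}-1}+m_0\le m .
\]
By Jensen's inequality, $W_n$ is at most \eqref{eq:etcgain}. Theorem~\ref{th:cens} then gives the required guarantee, with a horizon of at most $(\kappa^*+3/\sqrt K)n+K+3$.

For general $n$, round $n$ up to a multiple of $K$, which can only increase $V_n$. The additive term becomes at most $(2+3/\sqrt2)K+K+3\le7K$.\qed
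\end{proof}

\section{Lower bounds for arbitrary strategies}\label{sec:low}

The next theorem allows the strategy to use the numerical values of the rewards in any way.

\begin{theorem}\label{th:low}
\begin{enumerate}
\item[(i)] Let $1\le C<\kappa^*$. For $K$ large enough and then $n$ large enough, every strategy $\pi$ satisfies $V^\pi_{\lfloor Cn\rfloor}(F,K)<V_n(F,K)$ for some $F$.
\item[(ii)] Let $1\le C<2$. For $K$ large enough and every anytime strategy $\pi$, there are infinitely many $n$ such that $V^\pi_{\lfloor Cn\rfloor}(F,K)<V_n(F,K)$ for some $F$.
\end{enumerate}
\end{theorem}

Both parts rest on a \emph{reference experiment} with parameters $p\in(0,1)$ and $\theta\in(0,1]$. Positive values $v_1<\dots<v_K$ are assigned to the arms in a uniformly random order. Independently, each arm is \emph{active} with probability $\theta$. At each pull, an active arm pays its value with probability $p$ and $0$ otherwise. An inactive arm always pays $0$.

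An arm is \emph{revealed} once it has paid a positive reward. A pull is \emph{blind} if its arm was not revealed before the pull. After $t$ rounds, let $j_t$ be the number of revealed arms and $B_t$ the number of blind pulls. Let $e_t=1$ if round $t$ is not blind, and $e_t=0$ otherwise. Define
\[
\Psi(N,c)=\frac1{\theta K}\,\E\Big[\Big(1+\frac cp\Big)j_N+c\sum_{t=1}^Ne_tj_t\Big].
\]

\begin{lemma}\label{lem:ramsey}
Fix $K$, $M$, $p$, $\theta$, $\delta>0$ and a strategy $\pi$ for $M$ rounds. The values $v_1,\dots,v_K$ can be chosen so that the following holds. For every $c\in(0,1]$ and every multiple $n$ of $K$, there is a law $F$ such that, for all $N\le M$,
\begin{align}
V_n(F,K)/v_K&\ge\min\big\{1,\ \PP(D\le n)+c\,\E(n-D)^+\big\}-\delta,\label{eq:lowa}\\
V_N^\pi(F,K)/v_K&\le\Psi(N,c)+\delta,\label{eq:lowb}
\end{align}
where $D$ has the law \eqref{eq:D}.
\end{lemma}

The values are chosen so that $\pi$ cannot tell whether it has already seen the largest one. The law $F$ adds a very rare prize to the arm with that value, worth $cv_K$ per pull on average. The strategy must therefore both keep exploring and exploit what it has found.

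\begin{lemma}\label{lem:saddle}
If $C<\kappa^*$, there is $\lambda>0$ such that $\Phi(s,\lambda)>C$ for all $s>0$.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:low}]
(i) After slightly increasing $C$, we may assume that $n=qK$ with $q$ an integer. Take $\lambda$ from Lemma~\ref{lem:saddle}. Rearranging $\Phi(s,\lambda)>C$ and using compactness, we get
\[
\omega:=\max_{0\le s\le C}(1-e^{-\lambda s})\Big(1+\frac{C-s}{f(\lambda)}\Big)<1 .
\]
Fix $0<\theta<1-\omega$. Apply Lemma~\ref{lem:ramsey} with $N=M=\lfloor Cn\rfloor$, $p=1-e^{-\lambda/q}$ and $c=1/(nf(\lambda))$, which is at most $1$ for large $n$. We have $\PP(D\le n)=1-e^{-\lambda}$ and
\[
\E(n-D)^+\ge K\sum_{i=0}^{q-1}(1-e^{-\lambda i/q})\ge n\big(e^{-\lambda}f(\lambda)-1/q\big).
\]
The right side of \eqref{eq:lowa} is thus at least $1-1/(qf(\lambda))-\delta$.

Given the past and the assignment of the values, the $(i+1)$-th blind pull of an arm reveals it with probability
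\[
\frac{\theta p(1-p)^i}{1-\theta+\theta(1-p)^i}\le\frac{\theta}{1-\theta}\,p(1-p)^i .
\]
We sum over the pulls of each arm and use the concavity of $b\mapsto1-(1-p)^b$. The compensator of $j_N$ is then at most $\frac{\theta K}{1-\theta}(1-e^{-\lambda B_N/n})$. The martingale part of $j_N$ has second moment at most $\E[j_N]\le K$. Moreover, $\sum_te_tj_t\le(N-B_N)j_N$, and $c/p=O(1/K)$ because $qp\ge1-e^{-\lambda}$. Taking $s=B_N/n$ in the definition of $\omega$ gives
\[
\Psi(N,c)\le\frac{\omega}{1-\theta}+O(K^{-1/2}),
\]
where the implied constant depends only on $C$, $\lambda$ and $\theta$. For large $K$, large $q$ and small $\delta$, the bound \eqref{eq:lowb} is strictly below the bound \eqref{eq:lowa}.

(ii) Choose an integer $\Lambda\ge2$ with $C^2(1/4+1/\log\Lambda)<1$. Let $N_1\ge K^2$ be any integer. Apply Lemma~\ref{lem:ramsey} with $M=\Lambda N_1$, $\theta=1$ and $p=\sqrt K/N_1$. Interpolate $B_t$ linearly, and set
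\[
A_t=\int_0^tB_r(1-B'_r)\,dr,\qquad\beta_t=B_t/t .
\]
Then $A$ is nondecreasing, and $A_N=\sum_{t\le N}e_tB_t$ for integer $N$. Along every path and for non-integer $t$,
\[
\frac{d}{dt}\Big(\frac{A_t}{t^2}+\frac{\beta_t^2}2\Big)
=\frac{\beta_t(1-\beta_t)}t-\frac{2A_t}{t^3}\le\frac1{4t}-\frac{2A_t}{t^3}.
\]
The quantity being differentiated lies in $[0,1]$. Integrating over $[N_1,M]$ and taking expectations, we find a real $t\in[N_1,M]$ such that
\begin{equation}\label{eq:area}
2\,\E[A_t]\le t^2\big(1/4+1/\log\Lambda\big).
\end{equation}

Let $n=K\lfloor t/(CK)\rfloor$, $N=\lfloor Cn\rfloor\le t$ and $c=2K/(pn^2)$. For large $K$, we have $n\ge N_1/3$, $\sqrt K/3\le pn\le\Lambda\sqrt K$ and $c\le1$. The implied constants below depend only on $C$ and $\Lambda$. By \eqref{eq:D},
\[
c\,\E(n-D)^+\ge(1-1/n)(1-p)^{n/K}=1-O(K^{-1/2}).
\]
The process $j_i-pB_i$, $i\le M$, is a martingale with second moment at most $pM$. Hence
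\[
\Psi(N,c)\le\frac{(p+c)N}K+\frac cK\Big(p\,\E[A_N]+N\sqrt{pM}\Big)
=\frac{2\,\E[A_N]}{n^2}+O(K^{-1/4}).
\]
Since $t\le C(n+K)$, inequality \eqref{eq:area} bounds this by $C^2(1/4+1/\log\Lambda)+O(K^{-1/4})$. For large $K$ and small $\delta$, the bound \eqref{eq:lowb} is again strictly below \eqref{eq:lowa}. As $N_1$ is arbitrary, this happens for infinitely many $n$.\qed
\end{proof}

\section{A reduction to censored instances}\label{sec:red}

The model $\mathcal M_K(F)$ describes one arm only. A learner might instead know that many arms are good, or know the tails of all of them. We show that \FTR{} is competitive with such a learner too.

\subsection{Tail models}

For an instance $\nu$ and $u\ge0$, let $\nu^u$ be the left-censored instance, in which each reward $X$ is replaced by $\max(X,u)$. This reward carries the same information as the reward $X\ind\{X>u\}$ used by \citet{achab17}. A \emph{tail model} is a set of instances closed under relabelling the arms and under $\nu\mapsto\nu^u$ for all $u$. Here are some examples:
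\begin{itemize}
\item the instances in which at least $j$ arms stochastically dominate a given law;
\item the instances in which one unbounded tail dominates the others;
\item the second order Pareto instances with a given set of tail indices and no prescribed constant in the remainder term;
\item all the relabelled and censored versions of a single instance.
\end{itemize}

\begin{theorem}\label{th:red}
For every instance $\nu$ and every $n$, there is a random level $U$ with the following property. Run any strategy $\pi$ on a uniformly random relabelling of $\nu^U$, and run \FTR{} on $\nu$. Then
\[
\PP(G^{\rm FTR}_{72n}>x)\ge\PP(G_n^\pi>x)\qquad\text{for all }x .
\]
\end{theorem}

\begin{corollary}\label{cor:red}
Let $\mathcal M$ be a tail model. For every nondecreasing $\varphi\ge0$ and every $n$,
\[
\inf_{\nu\in\mathcal M}\E_\nu\big[\varphi(G^{\rm FTR}_{72n})\big]\ge\sup_\pi\inf_{\nu\in\mathcal M}\E_\nu\big[\varphi(G_n^\pi)\big].
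\]
Moreover, suppose that on every instance of $\mathcal M$ some fixed strategy matches in $N$ rounds the expected maximum of $n$ pulls of the best arm. Then \FTR{} does so in $72N$ rounds.
\end{corollary}

The corollary follows because $\mathcal M$ contains every relabelling of $\nu^U$, and because censoring can only increase the expected maximum of an arm. We have not optimized the constant $72$.

\subsection{Proof of the reduction}

Let $F_k$ be the distribution function of $\nu_k$. Throughout, ``arm $k$'' means the arm whose law comes from $\nu_k$, whatever its label. Let $R_t$ be the distribution function of the largest of the first $t$ exploration rewards of \FTR{} on $\nu$.

\begin{lemma}\label{lem:blind}
We have $R_{s+t}\le R_sR_t$. Run any strategy for $n$ rounds on a uniformly random relabelling of $\nu^u$, where $R_n(u)>0$. Then:
\begin{enumerate}
\item[(a)] with probability at least $R_n(u)$, no reward exceeds $u$;
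\item[(b)] if $b_k$ counts the pulls of arm $k$ up to and including its first reward above $u$ (all its pulls if there is none), then
\[
\E[b_k]\le\frac{11}{8}\cdot\frac{n}{KR_n(u)} .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:record}
Let $1\le L'\le L$, and fix an arm $k$ and a level $y$. Let $P_t$ be the probability that all of the first $L$ exploration rewards except possibly the $t$-th are strictly below $y$, given that the $t$-th exploration pulls arm $k$. Then $\sum_{t\le L'}P_t\ge L'R_L(y-)$.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:red}]
Write $R=R_{6n}\le R_n$. Let $U_1,U_2,U_3$ be independent with distribution function $R$, and take $U=\max(U_1,U_2)$. Note that $R(U)>0$ almost surely. Fix $x$ and put $r=R(x)$. Let $\chi_k(y)$ be the probability that the maximum of $y$ and $n$ draws from $\nu_k$ exceeds $x$. With $Y_k\sim\nu_k$, set
\[
S=\frac nK\sum_{k=1}^K\E\big[R(Y_k-)\chi_k(Y_k)\big].
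\]

\noindent{\bf Two bounds for $\pi$.} By Lemma~\ref{lem:blind}(a),
\begin{equation}\label{eq:pi1}
\PP(G_n^\pi\le x)\ge\E\big[\ind\{U\le x\}R(U)\big]=\PP(U_3\le U\le x)\ge\tfrac23r^3 .
\end{equation}
Now condition on $U=u\le x$. If $G_n^\pi>x$, then some arm $k$ yields a first reward above $u$, and either this reward or one of the next $n$ draws of that arm exceeds $x$. The event $\{b_k\ge i\}$ is independent of the draws of arm $k$ from the $i$-th on. Summing over $i$ and $k$ gives
\[
\PP(G_n^\pi>x\mid U=u)\le\sum_k\E[b_k\mid U=u]\ \E\big[\ind\{Y_k>u\}\chi_k(Y_k)\big].
\]
For every $y$, symmetry in $U_1$ and $U_2$ gives
\[
\E\Big[\frac{\ind\{U<y\}}{R(U)}\Big]\le2\,\E\Big[\frac{\ind\{U_2\le U_1<y\}}{R(U_1)}\Big]=2R(y-).
\]
We apply Lemma~\ref{lem:blind}(b) and integrate over $u$, obtaining
\begin{equation}\label{eq:pi2}
\PP(G_n^\pi>x)\le1-r^2+\tfrac{11}4S .
\end{equation}

\noindent{\bf Two bounds for \FTR.} Let $z=\PP(G^{\rm FTR}_{72n}>x)$. There are $36n$ explorations, so $z\ge1-R_{36n}(x)\ge1-r^6$.

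For $t\le5n$, consider the event that the $t$-th exploration reward is strictly the largest of the first $6n$. These events are disjoint. On each of them, the arm concerned receives at least $n$ exploitation pulls. The $t$-th exploration pulls each arm with probability $1/K$. Lemma~\ref{lem:record} with $L=6n$ and $L'=5n$ therefore gives $z\ge5S$.

\medskip
\noindent{\bf Comparison.} If $r^3\le2/3$, then $1-z\le r^6\le\frac23r^3$, and \eqref{eq:pi1} proves the claim. Otherwise $r^2>3/4$, so $1+r^2+r^4>20/9$. In that case
\[
z\ge\tfrac9{20}(1-r^6)+\tfrac{11}{20}\cdot5S\ge1-r^2+\tfrac{11}4S,
\]
and \eqref{eq:pi2} proves the claim.\qed
\end{proof}

\section{Extreme regret in the three domains of attraction}\label{sec:evt}

We now evaluate the minimax extreme regret for the usual tails. By Theorem~\ref{th:ftr}, \FTR{} matches $\mu_n$ within $2n\rho_n(F,K)+1$ rounds on all of $\mathcal M_K(F)$. It therefore attains each rate below without knowing which one applies.

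\begin{theorem}\label{th:evt}
Let $F$ belong to the max-domain of attraction with extreme value index $\gamma<1$, and let $\psi_\gamma$ be as in Table~\ref{tab}. There are positive constants $c_\gamma$ and $C_\gamma$, depending only on $\gamma$, such that for all $K\ge2$,
\[
c_\gamma\psi_\gamma(K)\le\liminf_{n\to\infty}\rho_n(F,K)\le\limsup_{n\to\infty}\rho_n(F,K)\le C_\gamma\psi_\gamma(K).
\]
\end{theorem}

\begin{table}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}c}
\toprule
Domain & Examples & $\psi_\gamma(K)$\\
\midrule
Fr\'echet, $\gamma=1/\alpha\in(0,1)$ & second order Pareto & $K^{\alpha/(\alpha+1)}$\\
Gumbel, $\gamma=0$ & exponential, lognormal & $K/\log K$\\
Weibull, $\gamma<0$ & uniform, beta & $K$\\
\bottomrule
\end{tabular}
\medskip
\caption{Order of the minimax extreme regret when the other arms are arbitrary.}\label{tab}
\end{table}

\begin{proof}
Let $Q(t)=\inf\{x:F(x)\ge1-1/t\}$. Let $h_\gamma(s)=(s^\gamma-1)/\gamma$, with $h_0=\log$, and let $M_n$ be the maximum of $n$ draws from $F$. We use the following classical facts. There is a positive function $a$, regularly varying with index $\gamma$, such that as $t\to\infty$,
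\[
\frac{Q(st)-Q(t)}{a(t)}\to h_\gamma(s),\qquad t\bar F\big(Q(t)+za(t)\big)\to(1+\gamma z)^{-1/\gamma}
\]
for $s>0$ and $1+\gamma z>0$ \citep[Theorem 1.1.6]{dhf06}. Next, $(M_n-Q(n))/a(n)$ converges to the extreme value law, together with its mean and its first absolute moment \citep{p68}. Consequently,
\begin{equation}\label{eq:mu}
\frac{\mu_{\lfloor sn\rfloor}-\mu_n}{a(n)}\to\Gamma(1-\gamma)h_\gamma(s),
\end{equation}
and $n\bar F(\mu_{\lfloor sn\rfloor})$ has a positive finite limit that depends only on $s$ and $\gamma$. Finally, for $\gamma\ge0$, the uniform inequality of \citet[Theorem B.2.18]{dhf06} gives $t_0>1$ such that, for large $n$,
\begin{equation}\label{eq:drees}
Q(n)-Q(t)\le3a(n)\,n/t\qquad(t_0\le t\le n).
\end{equation}
Below, $c_1,\dots,c_4$ are positive constants depending only on $\gamma$.

\medskip
\noindent{\bf Lower bound.} Taking the other arms equal to $0$ shows that $V_N\le\mu_N$. Since $\mu_N$ is strictly increasing, $\rho_n\ge1$. Now fix $s\ge1$, and let $N=\lfloor sn\rfloor$ and $u=\mu_{\lfloor n/2\rfloor}$. As $\PP(D\le N)\le N\bar F(u)/K$, we have
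\[
W_N(u)\le u+\frac NK\Big(\E(X_1-u)^++\bar F(u)\,\E(M_N-u)^+\Big).
\]
The inequality $1-F^n\ge n\bar FF^n$ yields $n\,\E(X_1-u)^+\le F(u)^{-n}\E|M_n-u|$. Also, $\E(M_N-u)^+\le\mu_N-u+\E|M_n-u|$. The facts above now give
\[
\limsup_{n\to\infty}\frac{W_N(u)-\mu_n}{a(n)}\le-c_1+c_2\,\frac{s(1+h_\gamma(s))}K .
\]
By Theorem~\ref{th:cens}, $\liminf\rho_n\ge s$ whenever $s(1+h_\gamma(s))<c_1K/c_2$. Together with $\rho_n\ge1$, this proves the lower bound in all three cases.

\medskip
\noindent{\bf Upper bound.} For $\gamma<0$, use $\rho_n\le K$. For $\gamma\ge0$, we claim that for large $n$,
\begin{equation}\label{eq:claim}
\mu_n-u\le c_3\,a(n)\,n\bar F(u)\qquad\text{for all }0\le u<\mu_n .
\end{equation}
Put $t=1/\bar F(u)$, so that $u\ge Q(t)$ if $t>1$. Recall that $\mu_n-Q(n)\le c_4a(n)$. If $t\ge n$, then $\mu_n-u\le c_4a(n)$, while $n\bar F(u)\ge n\bar F(\mu_n)$ has a positive lower bound. If $t_0\le t\le n$, use \eqref{eq:drees}. If $t<t_0$, use \eqref{eq:drees} at $t_0$ and the fact that $na(n)\to\infty$. They give $\mu_n\le4a(n)n/t_0\le4a(n)n/t$ for large $n$. This proves \eqref{eq:claim}.

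Fix $s\ge2$ and run \ETC{} with $\ell=\lceil sn/K\rceil$ and $m=\lfloor sn\rfloor$. Condition on the largest exploration reward $u$ of the other arms. If $u\ge\mu_n$, the gain is at least $\mu_n$. Otherwise, the expected gain minus $\mu_n$ is at least
\[
(1-F(u)^\ell)(\mu_m-\mu_n)-F(u)^\ell(\mu_n-u)
\ge F(u)^\ell\big(\ell\bar F(u)(\mu_m-\mu_n)-(\mu_n-u)\big).
\]
By \eqref{eq:mu} and \eqref{eq:claim}, this is nonnegative for large $n$, uniformly in $u$, provided that $s\,\Gamma(1-\gamma)h_\gamma(s)>c_3K$. Some $s$ of order $\psi_\gamma(K)$ meets this condition, and the horizon is at most $2sn+K$.\qed
\end{proof}

\begin{remark}
In the Fr\'echet case, $\mu_n$ is regularly varying with index $1/\alpha$. For large $n$, Theorem~\ref{th:evt} then says that the largest fraction of $\mu_n$ that can be guaranteed in $n$ rounds is of order $K^{-1/(\alpha+1)}$. \FTR{} guarantees a fraction of this order, whereas round robin guarantees only the order $K^{-1/\alpha}$.
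\end{remark}

\section{Conclusion}

Up to a factor $2$ in the horizon, the minimax value of the max $K$-armed bandit is given by a minimization over one censoring level, and following the record attains it for all laws at once. With many arms, not knowing the law of the best arm costs exactly the factor $2$ for anytime strategies and $\kappa^*$ otherwise.

These are worst-case statements, in which the unfavorable instance may depend on the horizon. On a fixed instance with well separated tails, both algorithms keep exploring for a constant fraction of the time, so they do not replace the vanishing-regret algorithms cited in the introduction. The best constants for each fixed $K$, and the best constant in Theorem~\ref{th:red}, remain open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:high}}

Let $q=n/K$ and $d=\lceil n/\sqrt K\rceil$. Let $U$ be the maximum of $d$ additional independent draws from $F$, so that $W_n\le\E[H_n(U)]$. At the level $U$, we have $D\le n$ if and only if $\tau\le q$. Let $Z=q$ if $\tau>q$, and $Z=\tau+n-D\le n$ otherwise. Then $H_n(U)$ is the maximum of the $d$ additional draws and of $X_1,\dots,X_Z$. The event $\{Z=i\}$ is determined by $J$, the additional draws and $X_1,\dots,X_i$.

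Fix $x$ with $F(x)>0$, and write $\E_x$ for the expectation when every draw is conditioned to be at most $x$. Summing over the values of $Z$ and using Jensen's inequality, we get
\[
\PP(H_n(U)\le x)=\E_x\big[F(x)^{d+Z}\big]\ge F(x)^{d+\E_x[Z]} .
\]
The conditioned draws are still i.i.d., so the event $\{\tau\le q\}$ has probability at most $q/(d+q)$ under their law. Hence $d+\E_x[Z]\le d+q+nq/d\le m_0$. It follows that $\PP(H_n(U)>x)\le1-F(x)^{m_0}$, which is also true when $F(x)=0$. Integrating over $x$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:ramsey}}

\noindent{\bf Choice of the values.} Let $\eta\in(0,1)$, to be fixed below. The \emph{pattern} $Z_t$ of the first $t$ rounds records the arms pulled, which rewards were positive, and the relative order of the revealed values. There are finitely many patterns of length at most $M$, say $\Pi$.

A pattern $z$ with $j$ revealed arms and a set $A$ of $j$ positive values together determine a full history. Let $\pi(z,A)\in[0,1]$ be the product of the probabilities that $\pi$ gives to the successive actions of this history. Color each $j$-element subset $A$ of $\{\eta^{-i}:i\ge1\}$ by the vector $(\lfloor\pi(z,A)\Pi/\eta\rfloor)_z$. By the infinite Ramsey theorem, applied in turn for $j=1,\dots,K$, there is an infinite subset on which each of these finite colorings is constant. Choose $v_1<\dots<v_K$ in it. Then $v_{K-1}\le\eta v_K$, and for each $z$ the numbers $\pi(z,A)$ with $A\subset\{v_1,\dots,v_K\}$ differ by at most $\eta/\Pi$.

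In the reference experiment, the probability of the pattern $z$ with revealed set $A$ is $w(z)\pi(z,A)$. The factor $w(z)$ does not depend on $A$. It is at most $(K-j)!/K!$, the probability of assigning the prescribed values to the revealed arms.

Call the arm with value $v_K$ the top arm, and let $\mathcal E_t$ be the event that it is revealed by round $t$. The value $v_K$ belongs to a fraction $j/K$ of the sets $A$, so
\[
\PP(Z_t=z,\ \mathcal E_t)\le\frac jK\,\PP(Z_t=z)+\frac\eta\Pi .
\]
Since $e_t$ is a function of $Z_t$, summing over patterns gives, for $t\le M$,
\begin{equation}\label{eq:mask}
\PP(\mathcal E_t)\le\frac{\E[j_t]}K+\eta,\qquad
\E[e_t\ind_{\mathcal E_t}]\le\frac{\E[e_tj_t]}K+\eta .
\end{equation}

\noindent{\bf The law $F$.} Write $v=v_K$ and take $0<\varepsilon<c$. With probability $\varepsilon$, the law $F$ pays the prize $cv/\varepsilon$. Otherwise it pays $v$ with probability $p$ and $0$ with probability $1-p$.

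\medskip
\noindent{\bf Proof of \eqref{eq:lowb}.} Let $\PP'$ and $\E'$ refer to the reference experiment conditioned on the top arm being active, and let $T$ count the pulls of that arm in $N$ rounds. Replacing its law by $F$ gives a random instance in $\mathcal M_K(F)$. Couple the two runs so that they agree until the prize appears. The prize appears within $N$ rounds with probability at most $\varepsilon\,\E'[T]$. Therefore
\[
V_N^\pi(F,K)/v\le\eta+\PP'(\mathcal E_N)+c\,\E'[T].
\]
Each blind pull of the active top arm reveals it with probability $p$, so the expected number of such pulls is $\PP'(\mathcal E_N)/p$. The number of its other pulls is at most $\sum_{t\le N}e_t\ind_{\mathcal E_t}$. On $\mathcal E_t$ the top arm is necessarily active, so conditioning multiplies the left sides in \eqref{eq:mask} by $1/\theta$. We obtain
\[
V_N^\pi(F,K)/v\le\Psi(N,c)+\eta\Big(1+\frac{1+1/p+M}\theta\Big).
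\]
We choose $\eta$ at the outset so that the last term is at most $\delta$. This choice does not depend on $c$, $n$ or $\varepsilon$.

\medskip
\noindent{\bf Proof of \eqref{eq:lowa}.} Consider the strategy that plays round robin in a random order until it sees a reward of at least $v$, and then stays with that arm. On any instance of $\mathcal M_K(F)$, condition on the first $n/K$ draws of each of the other arms.

If one of these draws is at least $v$, the gain is at least $v$: the strategy either reaches that draw or has already seen such a reward. If none is, the strategy commits exactly when the good arm first pays a positive reward. As $\varepsilon\to0$, the law of this round tends to \eqref{eq:D}. Given that the round is $t\le n$, the expected gain is at least
\[
v+\Big(\frac{cv}\varepsilon-v\Big)\big(1-(1-\varepsilon)^{n-t}\big),
\]
which tends to $v+cv(n-t)$. These bounds do not depend on the other arms, so \eqref{eq:lowa} holds for small $\varepsilon$.\qed

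\subsection{Proof of Lemma~\ref{lem:saddle}}

The function $\Phi$ is continuous, and convex in $s$. We check that it is quasi-concave in $\lambda$. For $y>0$, the condition $\Phi(s,\lambda)>s+y$ reads
\[
\sum_{j\ge1}\Big(\frac j{j+1}-ys^j\Big)\frac{\lambda^j}{j!}>0 .
\]
The $j$-th coefficient has the sign of $\log\frac j{j+1}-j\log s-\log y$, which is concave in $j$. The signs therefore form blocks in the order $-,+,-$, some of which may be empty. By Descartes' rule of signs for power series, the number of positive zeros, counted with multiplicity, is at most the number of sign changes. When there are two sign changes, the series is negative near $0$. In every case, the set where it is positive is an interval.

Sion's theorem \citep{s58} allows minimum and supremum to be exchanged for a continuous function that is quasi-convex on a compact interval in one variable and quasi-concave on an interval in the other. Thus
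\[
\min_{1/4\le s\le2}\ \sup_{\lambda>0}\Phi(s,\lambda)=\sup_{\lambda>0}\ \min_{1/4\le s\le2}\Phi(s,\lambda).
\]
Since $f(\lambda)\ge(e^\lambda-1)/2$, the supremum on the left is infinite for $s<1$. As $\kappa^*\le2$ and $\Phi>s$, the left side equals $\kappa^*$. Hence some $\lambda$ satisfies $\Phi(s,\lambda)>C$ for all $s\in[1/4,2]$. For $s>2$, we have $\Phi>2$. For $s<1/4$, the inequality $e^{s\lambda}-1\le s(e^\lambda-1)$ gives $\Phi\ge1/(2s)>2$.\qed

\subsection{Proof of Lemma~\ref{lem:blind}}

Fix nonnegative integers $t_1,\dots,t_K$ with sum $t$, and let $\sigma$ be a uniform permutation. By Muirhead's inequality, $\E\prod_iF_{\sigma(i)}(u)^{t_i}$ is smallest when the $t_i$ differ by at most one. That is,
\begin{equation}\label{eq:muir}
\E\prod_{i=1}^KF_{\sigma(i)}(u)^{t_i}\ge R_t(u).
\end{equation}
Two independent round robins of lengths $s$ and $t$ give an exchangeable vector of counts with sum $s+t$, so $R_sR_t\ge R_{s+t}$. Given its internal randomness, a strategy follows a fixed allocation for as long as it sees only the reward $u$. Hence \eqref{eq:muir} also proves (a).

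For (b), replace arm $k$ by the constant $u$. The original and modified runs choose the same arms up to and including the first exceedance of arm $k$. So $b_k$ is at most the number of pulls of arm $k$ in the modified run. In that run, condition on the first $n$ draws of every arm. Let $\mathcal S\ni k$ be the set of arms whose $n$ draws all equal $u$. Exchanging the labels of two arms of $\mathcal S$ leaves the observations unchanged. Since the relabelling is uniform, these arms have the same expected number of pulls, which is therefore at most $n/|\mathcal S|$.

Each arm $j\ne k$ belongs to $\mathcal S$ independently with probability $\theta_j=F_j(u)^n$. With $\xi=\sum_{j\ne k}\theta_j$,
\[
\E\frac1{|\mathcal S|}=\int_0^1\prod_{j\ne k}(1-\theta_jz)\,dz\le\int_0^1e^{-\xi z}\,dz\le\frac{1+1/e}{1+\xi}.
\]
The last step is clear for $\xi=0$. For $\xi>0$, it follows from
\[
(1+\xi)\frac{1-e^{-\xi}}\xi=1+\frac1\xi\int_0^\xi te^{-t}\,dt\le1+\frac1e .
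\]
Finally, \eqref{eq:muir} with the allocation $(n,0,\dots,0)$ gives $1+\xi\ge\sum_jF_j(u)^n\ge KR_n(u)$. Since $1+1/e<11/8$, this proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:record}}

Write $L=qK+r$ with $0\le r<K$. Let $a_j=F_j(y-)$ and $A=\prod_ja_j^q$. If $r=0$, then $P_t\ge A=R_L(y-)$ for every $t$, and we are done.

Suppose that $r\ge1$. Let $E_i$ be the mean of $\prod_{j\in I}a_j$ over the $i$-element sets $I$ of arms other than $k$. Then $E_{r-1}\ge E_r$. Distinguishing whether or not arm $k$ is among the first $r$ arms of the order, we find
\[
R_L(y-)=A\Big(\frac rKa_kE_{r-1}+\Big(1-\frac rK\Big)E_r\Big)
\le A\Big(\frac rKE_{r-1}+\Big(1-\frac rK\Big)E_r\Big).
\]
If exploration $t$ occupies one of the first $r$ positions of its cycle, then $P_t=AE_{r-1}$. Otherwise $P_t\ge AE_r$. At least a fraction $r/K$ of the indices $1,\dots,L'$ are of the first kind. Averaging over $t$ proves the lemma.\qed

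\end{document}
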